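# Depth in trained entropy-optimal networks: a logarithmic limit under convex inference, and an exponential gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-optimal networks (EON) stack entropic layers on a soft clustering of the data, and come with a spectral condition that makes inference convex. We ask how many layers survive training. Suppose that a classifier globally minimizes the EON loss on $T$ instances, has convex inference, and has an output that depends on its input. We prove that it has at most $5+17\log(72T^3\Lambda^2)$ hidden layers, whatever their widths. Here $\Lambda$ is the ratio of the largest to the smallest layer weight or temperature. The order $\log\Lambda$ is attained already for two instances. Under the original spectral condition, every fixed point of training with two or more hidden layers returns the uniform distribution on every input.

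Depth can nevertheless pay off. We construct one-dimensional data and rapidly decreasing layer weights for which every global minimizer, with $2q$ layers of width at most five, has convex inference and makes no error. On the same data, a network with one hidden layer and unique inference needs $\Omega(2^q)$ centroids to reach error $0.4$.

## 1 Introduction

Much of the success of neural networks is attributed to depth. A new layered model therefore raises two questions: can additional layers represent more, and does minimizing the model's own loss put them to use?

Bassetti, Pospíšil, Groom, O'Kane and Horenko [1] introduced EON as a reformulation of Boltzmann machines that is trained by closed-form coordinate steps. It extends the entropic classifier eSPA [2,3] by allowing soft assignments and any number $N$ of hidden layers. Inference is itself a minimization problem, which is shown in [1] to be strictly convex under a spectral condition. Wang [4] has since obtained sharp spectral convexity criteria for general softmax systems. These criteria treat the couplings as given, whereas in EON they are produced by training. The benchmark comparisons in [1] use $N=1$.

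We show what training does to deeper networks.

1. **Convexity limits depth.** A global minimizer with convex inference and an input-dependent output has $N=O(\log(2T\Lambda))$. No improvement of the convexity criterion can avoid this, and the order in $\Lambda$ is optimal (Theorems 2.5 and 2.9).
2. **The original condition excludes learning.** For $N\ge2$, a fixed point of training that satisfies the condition of [1] has uniform output (Theorem 2.6).
3. **Equal weights give all or nothing.** Take two classes, hard labels, and equal weights and temperatures. Outside a window of relative width $1/(N-1)$, a global minimizer either ignores its input or reports only probabilities $0$ and $1$ (Theorem 2.7).
4. **Decreasing weights can give an exponential gain.** On constructed data, every global minimizer of a narrow deep network is exponentially smaller than any accurate eSPA model, or any accurate one-layer network with unique inference (Theorem 2.12).

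### 1.1 Information bottlenecks and depth separations

After its couplings are eliminated, the EON loss resembles a multivariate information bottleneck [5]. It is well known that data processing makes a single bottleneck trivial at high temperature [6], and depth has been linked to posterior collapse in autoencoders [7]. Our limit has a different cause: convexity and optimality impose opposite inequalities on each block of layers. The gap between them is the lautum information of Palomar and Verdú [8]. The sum of mutual and lautum information arises by a similar calculation in [9].

Counting oscillations to separate depths is Telgarsky's method [10]. Malach and Shalev-Shwartz [11] used Cantor-type data, on which they showed that gradient methods can fail. Separations achieved by training are known for conventional networks [12,13]. Those constructions do not transfer to EON, whose trained couplings must be conditional probabilities of its own hidden states. We borrow the folding of self-similar data from [10,11], soft clustering from [14], and the weak-feedback limit from [15]. The new step is a dataset on which clustering is *forced* to fold.

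## 2 Results

### 2.1 Notation

Logarithms are natural, $0\cdot\infty=0$, and $\mathbb P^K$ is the probability simplex. The instance $t$ is uniform on $\{1,\dots,T\}$. A *code* is a map $t\mapsto\gamma(t)\in\mathbb P^K$, and distances between codes are taken in the maximum norm. Given codes $\gamma_n$, we draw states $Z_n\sim\gamma_n(t)$ independently given $t$. Entropy and mutual information are denoted by $H$ and $I$. Data processing gives

$$I(Z_n;Z_{n+1})\le\min\{I(t;Z_n),I(t;Z_{n+1})\}.\tag{1}$$

### 2.2 Formulation

We use the classification problem of [1] in its expanded, squared Euclidean form. Layer $n$ has width $K_n\ge2$ and temperature $\epsilon_n>0$. It is coupled to the next layer by $A_n=-\delta_n\log\theta^{(n)}$, where $\delta_n>0$ and $\theta^{(n)}$ is a column-stochastic $K_n\times K_{n+1}$ matrix.

**Training.** The last code $\gamma_{N+1}$ is fixed to the labels, and we write $Y=Z_{N+1}$. We assume that every class occurs. The loss per instance is

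$$\mathcal L=\mathcal L_{\rm in}+\mathbb E\sum_{n=1}^N\Big(\langle\gamma_n,A_n\gamma_{n+1}\rangle+\epsilon_n\langle\gamma_n,\log\gamma_n\rangle\Big).$$

The input term $\mathcal L_{\rm in}$ depends only on the centroids $S$, the input weights and $\gamma_1$, and it is affine in $\gamma_1$.

We use two facts from [1].

- With all other variables fixed, $\gamma_n(t)$ has a unique minimizer: the softmax of minus its linear coefficient divided by $\epsilon_n$.
- With the codes fixed, the minimizing coupling is $\theta^{(n)}_{kl}=\Pr(Z_n=k\mid Z_{n+1}=l)$ for every state $l$ that occurs.

Eliminating $\theta$ therefore leaves

$$R=\mathcal L_{\rm in}+\sum_{n=1}^N\Big(\delta_nH(Z_n\mid Z_{n+1})-\epsilon_nH(Z_n\mid t)\Big).\tag{2}$$

**Inference.** Let $d(x)$ be the vector of weighted squared distances from an input $x$ to the centroids, with the input weights held fixed. An *output* is the last block of a minimizer of

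$$\Phi_x(\gamma)=\langle d(x),\gamma_1\rangle+\sum_{n=1}^N\langle\gamma_n,A_n\gamma_{n+1}\rangle+\sum_{n=1}^{N+1}\epsilon_n\langle\gamma_n,\log\gamma_n\rangle$$

over the product of simplices. We call a network

- *optimal* if, together with its training codes, it globally minimizes $\mathcal L$;
- *convex* if all entries of $\theta$ are positive and $\Phi_x$ is convex;
- *blind* if its set of outputs does not depend on $x$.

Suppose that some $\gamma_n(t)$ is independent of $t$ and that all states of layer $n+1$ occur. Then the trained $\theta^{(n)}$ has identical columns. The later layers decouple in $\Phi_x$, so the network is blind.

### 2.3 The depth of an optimal convex network

Let $p_n=\mathbb E\gamma_n$, and let $P_n$ be the joint law of $(Z_n,Z_{n+1})$. Put

$$u_n=\delta_nI(Z_n;Z_{n+1}),\qquad v_n=\epsilon_nI(t;Z_n),\qquad w_n=\delta_n\,\mathrm{KL}(p_n\otimes p_{n+1}\,\|\,P_n).$$

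In an optimal convex network, the softmax formula makes all hidden codes positive.

**Lemma 2.1 (Erasing a block).** *In an optimal network, for $1\le i<j\le N$,*

$$\sum_{n=i+1}^jv_n\le\sum_{n=i}^ju_n.$$

*Proof.* Replace $\gamma_n(t)$ by $p_n$ for $i<n\le j$. This preserves $\mathcal L_{\rm in}$ and every $H(Z_n)$, and it sets all terms of both sums to zero. By (2), $R$ changes by the right side minus the left side. This change is nonnegative. ∎

**Lemma 2.2 (Jensen's inequality on a block).** *In an optimal convex network, for $1\le i<j\le N$,*

$$\sum_{i<n<j}w_n\le u_i+u_j.$$

*Proof.* Fix the layers outside $i<n\le j$ in $\Phi_x$ and discard the affine terms. What remains is the convex function

$$\Psi(\gamma)=\sum_{i<n<j}\langle\gamma_n,A_n\gamma_{n+1}\rangle+\sum_{i<n\le j}\epsilon_n\langle\gamma_n,\log\gamma_n\rangle .$$

The laws $P_n$ and $p_n\otimes p_{n+1}$ have the same marginals. Hence

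$$\mathbb E\langle\gamma_n,A_n\gamma_{n+1}\rangle-\langle p_n,A_np_{n+1}\rangle=-\delta_n\Big\langle P_n-p_n\otimes p_{n+1},\ \log\frac{P_n}{p_n\otimes p_{n+1}}\Big\rangle=-u_n-w_n .$$

The inequality $\mathbb E\Psi(\gamma(t))\ge\Psi(p)$ thus reads $\sum_{i<n<j}(u_n+w_n)\le\sum_{i<n\le j}v_n$. Now apply Lemma 2.1. ∎

The next lemma compares $u_n$ with $w_n$, with constants that do not depend on the hyperparameters. Its middle step is a standard comparison of divergences under a bounded likelihood ratio; see [16].

**Lemma 2.3 (Reversing the divergence).** *In an optimal convex network, for $2\le n\le N-1$,*

$$u_n^2\le w_n\,(2u_{n-1}+3u_n+2u_{n+1}).$$

*Proof.* Write $P=P_n$ and $\Delta=4\sqrt{\epsilon_n\epsilon_{n+1}}/\delta_n$. Restrict $\gamma_n$ to the edge joining states $k,k'$, and $\gamma_{n+1}$ to the edge joining $l,l'$. At the midpoints, the Hessian of $\Phi_x$ has diagonal entries $4\epsilon_n,4\epsilon_{n+1}$ and off-diagonal entry

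$$-\delta_n\log\frac{P_{kl}P_{k'l'}}{P_{kl'}P_{k'l}}.$$

Convexity gives $P_{kl}P_{k'l'}\le e^\Delta P_{kl'}P_{k'l}$. Summing over $k',l'$ shows that the likelihood ratio $r=P/(p_n\otimes p_{n+1})$ is at most $e^\Delta$.

For $0<r\le e^\Delta$,

$$r\log r-r+1\le(1+\Delta)(r-1-\log r).$$

For $r\le1$ this follows by comparing second derivatives. For $r=e^s\ge1$, the left side is $\sum_{k\ge2}(k-1)s^k/k!$, which is termwise at most $(1+s)(e^s-1-s)$.

Averaging under $p_n\otimes p_{n+1}$ gives $u_n\le(1+\Delta)w_n$, and so $u_n^2\le w_n(u_n+\Delta u_n)$. Finally, (1) and Lemma 2.1 give

$$\Delta u_n\le4\sqrt{v_nv_{n+1}}\le2(v_n+v_{n+1})\le2(u_{n-1}+u_n+u_{n+1}).\qquad∎$$

**Lemma 2.4 (Weak signals multiply).** *For any codes,*

$$I(Z_n;Z_{n+1})\le4T^2\,I(t;Z_n)\,I(t;Z_{n+1}).$$

*Proof.* Let $\chi_n=\sum_k\operatorname{Var}(\gamma_{n,k})/p_{n,k}$, summed over the states that occur. Since KL is at most $\chi^2$,

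$$I(Z_n;Z_{n+1})\le\sum_{k,l}\frac{\operatorname{Cov}(\gamma_{n,k},\gamma_{n+1,l})^2}{p_{n,k}\,p_{n+1,l}}\le\chi_n\chi_{n+1}.$$

The ratio $r=\gamma_{n,k}(t)/p_{n,k}$ is at most $T$. On $[0,T]$ we have $r\log r-r+1\ge(r-1)^2/(2T)$. Hence $\chi_n\le2T\,I(t;Z_n)$. ∎

**Theorem 2.5 (the depth limit).** *Let $\Lambda$ be the ratio of the largest to the smallest of $\delta_1,\dots,\delta_N,\epsilon_2,\dots,\epsilon_N$. For any data and any widths, an optimal convex network that is not blind satisfies*

$$N\le5+17\log(72\,T^3\Lambda^2).$$

*Proof.* We first show that the information decays exponentially towards the middle of the network. For $i<j$ put $X=\sum_{i<n<j}u_n$ and $B=u_i+u_j$. Lemma 2.3, the Cauchy–Schwarz inequality and Lemma 2.2 give $X^2\le B(7X+2B)$. Hence $X\le8B$, and so

$$\tfrac98X\le X+B\le9B.\tag{3}$$

Assume $N\ge6$, and put $r=\lfloor(N-4)/2\rfloor$ and $U=u_{r+1}+\dots+u_{r+4}$. Enlarge this block $r$ times, by one index on each side. Since $u_n\le\delta_{\max}\log T$, (3) yields

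$$U\le18\,\delta_{\max}(\log T)(8/9)^r.$$

We next show that small information must be exactly zero. Let $Q=4T^2\delta_{\max}/\min_{2\le n\le N}\epsilon_n^2$ and $m=r+3$. Lemmas 2.1 and 2.4 give

$$v_m\le u_{m-1}+u_m\le Q\,v_m(v_{m-1}+v_{m+1})\le QU\,v_m .$$

The network is not blind, so $v_m>0$. Therefore $1\le QU\le72T^3\Lambda^2(8/9)^r$. The claim follows from $N\le2r+5$ and $2/\log(9/8)<17$. ∎

### 2.4 Two natural choices of hyperparameters

The uniqueness condition of [1] is

$$\min_n\epsilon_n>\max_n\big(\|A_n\|_2+\|A_{n+1}\|_2\big).\tag{4}$$

Under this condition, collapse does not require global optimality.

**Theorem 2.6 (the original spectral condition).** *Let $N\ge2$. If a fixed point of the coordinate updates satisfies (4), its output is the uniform distribution at every input.*

*Proof.* Condition (4) makes $\theta$ positive, and hence also the hidden codes. By Jensen's inequality, the mean entry of $A_n$ is at least $\delta_n\log K_n$. So $\|A_n\|_2\ge\delta_n\sqrt{K_nK_{n+1}}\log K_n>\delta_n$, and (4) implies $\epsilon_N>\delta_{N-1}+\delta_N$.

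Let $D$ be the largest oscillation in $t$ of $\log(\gamma_{N,k}(t)/\gamma_{N,k'}(t))$, over all $k,k'$. The ratios $(P_{N-1})_{hk}/(P_{N-1})_{hk'}$ and $(P_N)_{kc}/(P_N)_{k'c}$ are weighted averages of $\gamma_{N,k}(t)/\gamma_{N,k'}(t)$. It follows that in the softmax equation

$$\epsilon_N\log\frac{\gamma_{N,k}}{\gamma_{N,k'}}=\delta_{N-1}\sum_h\gamma_{N-1,h}\log\frac{\theta^{(N-1)}_{hk}}{\theta^{(N-1)}_{hk'}}+\delta_N\sum_c\gamma_{N+1,c}\log\frac{\theta^{(N)}_{kc}}{\theta^{(N)}_{k'c}},$$

the logarithms on the right oscillate by at most $D$ in $h$ and in $c$. Thus $\epsilon_ND\le(\delta_{N-1}+\delta_N)D$, which forces $D=0$. The columns of $\theta^{(N)}$ then coincide, so the output minimizes its entropy term alone. ∎

Equal weights are restrictive even when convexity is not required.

**Theorem 2.7 (equal weights).** *Consider two classes with one-hot labels. Let $N\ge2$, let $\delta_n=\delta$ for all $n$, and let $\epsilon_n=\epsilon$ for $2\le n\le N$.*

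*(a) If $\epsilon>\delta N/(N-1)$, every optimal network is blind.*

*(b) If $\epsilon<\delta$, the first layer of every optimal network is also optimal for $N=1$. Moreover, the network is blind or all its outputs are one-hot.*

*Proof.* (a) By (1),

$$I(Z_n;Z_{n+1})\le\tfrac{n-1}{N-1}I(t;Z_n)+\tfrac{N-n}{N-1}I(t;Z_{n+1}).$$

Put $W=\sum_{n=2}^NI(t;Z_n)$. Summing over $n$ and using Lemma 2.1 gives $\epsilon W\le\delta NW/(N-1)$. Hence $W=0$.

(b) Put $V=H(Z_2,\dots,Z_N\mid Z_1,Y)$. The chain rule and conditional independence give

$$\sum_{n=1}^NH(Z_n\mid Z_{n+1})\ge H(Z_1\mid Y)+V,\qquad V\ge\sum_{n=2}^NH(Z_n\mid t).$$

So $R\ge R_1+(\delta-\epsilon)V$, where $R_1$ is the loss (2) for $N=1$. The choice $Z_2=\dots=Z_N=Y$ gives $R=R_1$. Every optimal network therefore minimizes $R_1$ and has $V=0$. In particular, $Z_N$ is a function of $t$, and also a function of $(Z_1,Y)$.

The softmax formula for the problem with $N=1$ shows that the support of $\gamma_1(t)$ depends only on the label. Two instances with the same label can thus share a value of $Z_1$, so they have the same $Z_N$. Hence both columns of $\theta^{(N)}$ are unit vectors. If they agree, the network is blind. If they differ, $\Phi_x=\infty$ whenever both components of $\gamma_{N+1}$ are positive. ∎

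### 2.5 Decreasing weights attain the limit

From now on the feature is scalar and the input weights are uniform. After rescaling the feature, $d_k(x)=(x-S_k)^2/2$. We take

$$\delta_n=\lambda^n,\qquad\epsilon_n=\tau_n\lambda^{n-1}.\tag{5}$$

Eliminating the centroids from (2) gives $R=\sum_{n=0}^N\lambda^nG_n$ up to a constant, where

$$\begin{aligned}G_0&=\tfrac12\mathbb E\operatorname{Var}(x\mid Z_1)-\tau_1H(Z_1\mid t),\\G_n&=H(Z_n\mid Z_{n+1})-\tau_{n+1}H(Z_{n+1}\mid t)\qquad(0<n<N),\\G_N&=H(Z_N\mid Y).\end{aligned}$$

These are continuous functions of the codes.

**Lemma 2.8 (Weak feedback).** *Suppose the widths are bounded above, and the $\tau_n$ and the entries of $\theta$ are bounded below by positive constants. Then $\Phi_x$ is strictly convex for all $\lambda$ below a threshold that depends only on these bounds.*

*Proof.* The Hessian in a direction $(e_n)$ is at least

$$\sum_n\epsilon_n\|e_n\|_2^2-2\sum_n\|A_n\|_2\|e_n\|_2\|e_{n+1}\|_2 .$$

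This is positive definite once $\|A_n\|_2<\frac12\sqrt{\epsilon_n\epsilon_{n+1}}$ for all $n$. Under (5), $\|A_n\|_2/\sqrt{\epsilon_n\epsilon_{n+1}}=O(\sqrt\lambda)$. ∎

**Theorem 2.9 (sharpness in $\Lambda$).** *There are a constant $C_0$ and a dataset with $T=2$ such that the following holds. For every $N$, there are hyperparameters with $\Lambda\le C_0^N$ for which every optimal network of width two is convex and not blind.*

*Proof.* Take instances $t=\pm1$ with feature $\sqrt2\,t$ and label $t$. Parametrize a code by $z=(o,m)$, where $\mathbb E[Z\mid t]=o+mt$ and $Z=\pm1$. After swapping states we may assume $m\ge0$. Put $z^*=(0,\frac12)$ and $\omega(u)=\int_0^u\operatorname{artanh}$.

*One layer.* Let $Z$ have code $z$, and put $U=\mathbb E[t\mid Z]$, which takes the values $\pm m/(1\pm o)$. Up to constants, both $G_0(z)$ and $G_n(z^*,z)$ equal $\mathbb Ef(U)+\tau\omega(o)$, with

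$$f(u)=\tau\omega(u)-u^2\qquad\text{and}\qquad f(u)=\tau\omega(u)-\omega(u/2),$$

respectively. In each case choose $\tau=\tau^\circ$ so that $f'(\frac12)=0$. In the second case $\tau^\circ\approx0.23>1/16$, and

$$f'(u)/u=\sum_{k\ge1}\frac{\tau^\circ-4^{-k}}{2k-1}\,u^{2k-2}.$$

In both cases $f'(u)/u$ has positive derivative on $(0,1)$. So $f$ has nondegenerate global minima exactly at $\pm\frac12$. Consequently $z^*$ is the unique minimizer, and its Hessian is positive definite.

*All layers.* At $(z^*,\dots,z^*)$, the derivatives of $R$ in the $o_n$ vanish by symmetry. The derivative in $m_n$ is

$$\lambda^{n-1}\big[(\tau_n-\tau^\circ)\operatorname{artanh}\tfrac12+\lambda\,\partial_{m_n}H(Z_n\mid Z_{n+1})\big].$$

We make it vanish by choosing $\tau_n=\tau^\circ+O(\lambda)$, uniformly in $n$ and $N$.

There are absolute constants $c,C>0$ such that, for small $\lambda$, $G_n$ exceeds its first-order Taylor polynomial at this point by at least

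$$c\|z_{n+1}-z^*\|^2-C\|z_n-z^*\|^2 .$$

Here the second term is omitted for $n=0$ and the first for $n=N$. Near $(z^*,z^*)$ the bound follows from the Hessian. For $z_n$ near $z^*$ and $z_{n+1}$ away from it, the bound follows from uniqueness and compactness. Elsewhere it holds after enlarging $C$.

The linear terms cancel in the sum, so

$$R-R(z^*,\dots,z^*)\ge(c-C\lambda)\sum_{n=1}^N\lambda^{n-1}\|z_n-z^*\|^2 .$$

For a small absolute constant $\lambda$, the optimum is thus unique up to swaps. Its couplings have entries at least $1/4$, so Lemma 2.8 applies. Also $\Lambda\le C_0^N$.

*The output.* In terms of the means $m_n$ of the inferred states,

$$\Phi_x=\sum_n\epsilon_n\omega(m_n)-\sum_nJ_nm_nm_{n+1}-hxm_1+\text{const},\qquad J_n,h>0.$$

The output mean is odd in $x$, so blindness would force $m_{N+1}=0$. The stationarity equations, read from the last layer to the first, would then give $m_N=\dots=m_1=0$ and $x=0$. Hence the network is not blind. ∎

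### 2.6 An exponential gain from depth

In this subsection there are two classes. A point is *correctly classified* if every output gives its label probability above $1/2$. We compare deep networks with three families, whose parameters need not be trained:

- **(S1)** $N=1$, and $\Phi_x$ has a unique minimizer for every $x\in\mathbb R$.
- **(S2)** $N=1$, and every $x$ has a one-hot output. We allow $\epsilon_2=0$ here.
- **(S3)** $N$ is arbitrary and the first layer is hard, $\epsilon_1=0$. Other temperatures may vanish too, so this includes eSPA.

**Lemma 2.10 (Few sign changes).** *For a network in (S1), (S2) or (S3), there is a set of at most $K_1-1$ reals that meets the open interval between any two correctly classified points with opposite labels.*

*Proof.* By Rolle's theorem, a nonzero combination of $K_1$ exponentials $e^{a_kx}$ has at most $K_1-1$ real zeros.

(S1) Let $m(x)\in[-1,1]$ be the mean of the output. Limits of minimizers are minimizers, so uniqueness makes $m(x)$ continuous. Eliminate $\gamma_1$ and discard a common factor. Whenever $|m(x)|<1$, it maximizes

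$$U(x,m)=\sum_ke^{a_kx}g_k(m).$$

The sum runs over the positive rows of $\theta^{(1)}$, and each $g_k$ is analytic on $(-1,1)$.

If $m(x)$ never vanishes, there is nothing to prove. Otherwise uniqueness shows that $U$ is not constant in $m$. Let $r\ge1$ be least with $\partial_m^rU(\cdot,0)\not\equiv0$. Then $\partial_mU=m^{r-1}V$, where $V$ is continuous and $V(\cdot,0)$ has at most $K_1-1$ zeros. Between points where $m(x)$ has opposite signs, there is a zero $x_0$ that is a limit of points with $m(x)\ne0$. At those points $V(x,m(x))=0$, and hence $V(x_0,0)=0$.

(S2) The better one-hot output is determined by the sign of

$$\sum_k\big(\theta_{k+}^{\delta_1/\epsilon_1}-\theta_{k-}^{\delta_1/\epsilon_1}\big)e^{-d_k(x)/\epsilon_1}.$$

Up to a positive factor, this is a combination of $K_1$ exponentials.

(S3) The minimum of $\Phi_x$ is $\min_k(d_k(x)+c_k)$ for constants $c_k$. After removing the common quadratic term, this is an envelope of lines with at most $K_1-1$ breakpoints. Two points with no breakpoint strictly between them share an optimal $k$, and hence an output. ∎

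A *successor* of the feature is a code that minimizes $G_0$. A successor of a code $\gamma_n$ is a code that minimizes $G_n(\gamma_n,\cdot)$. A *greedy chain* is a sequence $\gamma_1,\dots,\gamma_N$ of successors starting from the feature. It does not use the labels. The following lemma is proved in Section 3.

**Lemma 2.11 (Clustering that finds the last digit).** *Let $q\ge1$ and $\mathcal T=\{*\}\cup\{\pm1\}^{q+1}$. Label $b=(b_0,\dots,b_q)$ by $b_q$, and label $*$ by $+1$. There is a positive rational probability distribution $\mu$ on $\mathcal T$, with $\mu(b)\ge0.99\cdot2^{-q-1}$, that has the following property.*

*For every $\rho>0$ there are $\tau_1,\dots,\tau_{2q}>0$ and an injective feature $x:\mathcal T\to\mathbb R$, increasing in the lexicographic order of $b$, such that every greedy chain with widths $5,2,\dots,5,2$ ends at distance less than $\rho$ from the label code, up to a swap of states.*

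We realize $\mu$ by repeating instances.

**Theorem 2.12 (separation at every global minimizer).** *For every $q\ge1$ there are a dataset with $2^{q+1}+1$ distinct points in $\mathbb R$, and hyperparameters with $N=2q$ and widths at most five, such that:*

*(a) Every optimal network is convex and gives every instance its correct label with probability above $0.99$. It is described by at most $24q$ real numbers, including all $\delta_n$ and $\epsilon_n$.*

*(b) Every network in (S1), (S2) or (S3) has error at least $0.49\,(1-K_12^{-q})$ on this dataset.*

*Proof.* (a) The weights $\mu$ determine the number $T$ of instances. Choose $\rho$ so small that

$$(1-e)\log\frac{1-\rho}{\rho}+e\log\frac eT\ge2\qquad\text{for }0\le e\le\rho .\tag{6}$$

Apply Lemma 2.11, put $\tau_{N+1}=1/3$, and use (5).

In an optimal network, varying $\gamma_n$ alone shows that it minimizes $G_{n-1}$ up to $O(\lambda)$. As $\lambda\to0$, every limit point of optimal codes is therefore a greedy chain.

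Greedy chains are positive. Indeed, the first code is a softmax of finite numbers. If $\gamma_n$ is positive, then $\theta^{(n)}$ can be taken positive, so the next code is again such a softmax.

By compactness, for small $\lambda$ all optimal codes, and hence all entries of $\theta$, have a common positive lower bound. Also $\gamma_N$ is within $\rho$ of the label code, after a swap. Lemma 2.8 gives strict convexity.

The training code of instance $t$ and the minimizer of $\Phi_{x(t)}$ both satisfy

$$\gamma_1=\operatorname{softmax}\big(-d(x(t))/\tau_1+O(\lambda)\big),\qquad\gamma_n=\operatorname{softmax}\big(\tau_n^{-1}(\log\theta^{(n-1)})^{\mathsf T}\gamma_{n-1}+O(\lambda)\big)$$

for $2\le n\le N$. By induction on $n$, they differ by $O(\lambda)$.

Let $t$ have label $c$, and put $e=\gamma_{N,-c}(t)$. Then

$$\theta^{(N)}_{c,c}\ge1-\rho,\qquad\theta^{(N)}_{c,-c}\le\rho,\qquad\theta^{(N)}_{-c,c}\ge e/T.$$

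By (6), the log-odds of the output in favour of $c$ are at least $6-O(\lambda)$. This exceeds $\log99$ for small $\lambda$.

There are $5$ centroids, $10(2q-1)+4$ coupling entries and $4q+1$ hyperparameters. The total is $24q$.

(b) Pair the points that differ only in $b_q$. These $2^q$ pairs span disjoint intervals, and each has opposite labels. By Lemma 2.10, all but $K_1-1$ of them contain an error, of weight at least $0.99\cdot2^{-q-1}$. ∎

## 3 Methods

We now prove Lemma 2.11. A layer of width five will resolve the next digit. A layer of width two will keep that digit and forget the preceding one. The remaining digits are carried in the small deviations of the soft assignments from $0$ and $1$.

### 3.1 Synthetic dataset

Put $\eta=1/(100(q+2))$, and choose rationals $0<\beta_0<\dots<\beta_q<\eta$. Set

$$\mu(*)=\eta,\qquad\mu(b)=(1-\eta)\prod_{j=0}^q\frac{1-\beta_jb_j}{2}.$$

Then $\mu(b)\ge(1-\eta)^{q+2}2^{-q-1}\ge0.99\cdot2^{-q-1}$. The point $*$ is a counterweight: with it, each digit splits the data more evenly than the digit before.

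A successor at temperature $\tau$, of the feature or of a two-state code, is a soft clustering of scalar positions $z(t)$. Its centroids minimize

$$F(S)=-\mathbb E\log\sum_k\exp\big(-D(z(t),S_k)/\tau\big),\tag{7}$$

and its code is the softmax of these exponents. For the feature, $D(z,S)=(z-S)^2/2$. For a two-state code, $z(t)=\Pr(Z=+\mid t)$ and $D$ is the binary KL divergence.

By the softmax formula, every code in a greedy chain agrees on repeated instances. We may therefore work on $\mathcal T$.

Let $L$ be a large constant. For $1\le j\le q$, let $\Xi_j$ be the set of real functions $\xi$ of $(b_j,\dots,b_q)$ with $|\xi-Lb_j|\le1$. Averaging over the digits only, define

$$J_k(\xi)=\inf_{\sigma\in\mathbb R^k}-\mathbb E\log\sum_{i=1}^ke^{-(\xi-\sigma_i)^2/2}.$$

Note that $J_k\ge-\log k$. We put $J_0=\infty$ and $\operatorname{sig}(y)=1/(1+e^{-y})$.

**Lemma 3.1 (Two centroids).** *For large $L$ and all $\xi\in\Xi_j$, we have $J_1\ge10$ and $J_2\le1/2$. The minimizer $\sigma_-<\sigma_+$ of $J_2$ is unique and continuous in $\xi$. The assignment*

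$$g_\xi=\operatorname{sig}\Big((\sigma_+-\sigma_-)\big(\xi-\tfrac{\sigma_++\sigma_-}{2}\big)\Big)$$

*tends uniformly to $\mathbf 1\{b_j=+\}$ as $L\to\infty$.*

*Proof.* We have $J_1=\operatorname{Var}(\xi)/2\to\infty$, and the centroids $\pm L$ give $J_2\le1/2$. Any pair with value at most $1/2$ satisfies $\mathbb E\min_i(\xi-\sigma_i)^2/2\le\frac12+\log2$. Each sign of $b_j$ has probability at least $0.49$, so $|\sigma_\pm\mp L|\le4$.

On this box, the objective differs from $\mathbb E(\xi-\sigma_{b_j})^2/2$ by a term that tends to zero uniformly, together with its first two derivatives. It is thus strictly convex there for large $L$. The remaining claims follow. ∎

Define a code $M_j(\xi)$ on the five states $\{*\}\cup\{\pm\}^2$. It sends $*$ to $*$. It sends $b$ to $(b_{j-1},+)$ with probability $g_\xi(b)$, and to $(b_{j-1},-)$ otherwise.

### 3.2 The two types of layer

Let $\nu(p)=1$ for the squared distance, and $\nu(p)=\sqrt{p(1-p)}$ for the KL divergence.

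**Lemma 3.2 (Resolving a digit).** *Fix $\xi\in\Xi_j$. As $s\to0$, suppose that $z_s(*)=p_*$ and*

$$z_s(b)=p_s(b_{j-1})+s\,\nu(p(b_{j-1}))\,\xi(b)+o(s),$$

*where $p_s(a)\to p(a)$. Assume that $p_*,p(+),p(-)$ are distinct and, in the KL case, that $0<p(\pm)<1$. Then all five-state successors at temperature $s^2$ converge to $M_j(\xi)$, up to a permutation of states.*

*Proof.* Place one centroid at $p_*$ and the other four at $p_s(a)+s\nu(p(a))\sigma_\pm$. This shows that the minimum of (7) has upper limit at most $(1-\eta)J_2\le1/2$.

Take any sequence of minimizers. Pass to a subsequence along which every $D(z_s(t),S_k)/s^2$ converges in $[0,\infty]$. A finite limit requires $|S_k-z_s(t)|=O(s)$. So each centroid has finite limits in at most one of the three groups $*$, $\{b_{j-1}=+\}$ and $\{b_{j-1}=-\}$. Let $k_*,k_+,k_-$ count the centroids of each group.

Along a further subsequence, a centroid of group $a$ equals $p_s(a)+s\nu(p(a))\sigma+o(s)$ for some $\sigma$. By Taylor's formula its limiting costs are $(\xi-\sigma)^2/2$. The law of $\xi$ is the same in both groups. Hence $k_*\ge1$ and

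$$\liminf F\ge-\eta\log k_*+\sum_a\mu(b_{j-1}=a)\,J_{k_a}(\xi).$$

If some $k_a\le1$, the right side is at least $4-\log5>1/2$. So $(k_*,k_+,k_-)=(1,2,2)$, and both pairs attain $J_2$. Lemma 3.1 identifies their limits, and thus the limiting code. ∎

**Lemma 3.3 (Forgetting a digit).** *Fix $L$ large and let $\rho>0$. There are $\tau>0$ and a neighbourhood of $\xi^0=Lb_j$ in $\Xi_j$ on which $M_j(\xi)$ has a unique two-state successor at temperature $\tau$, up to a swap. Writing $h(t)=\Pr(Z'=+\mid t)$ for this successor, we have*

$$h(*)=1,\qquad h(b)=f_\xi(\xi(b)),\qquad|h(b)-\mathbf 1\{b_j=+\}|<\rho .$$

*Here $f_\xi:\mathbb R\to(0,1)$ has positive derivative, and $f_\xi(y)$ and $f'_\xi(y)$ are jointly continuous in $(\xi,y)$.*

*Proof.* Let $Z$ have code $M_j(\xi)$, and let $h^0$ be the indicator of $\{*\}\cup\{b_j=+\}$.

*Step 1: zero temperature.* At $\tau=0$ we maximize $I(Z;Z')$. First let $L=\infty$, so that $Z$ is a function of $t$. A deterministic channel $Z\to Z'$ that sends $*$ to $+$ is a sign function $\phi(b_{j-1},b_j)$. Its information is a decreasing function of the imbalance

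$$|\eta+(1-\eta)\mathbb E\phi| .$$

If $\phi$ is $\pm b_j$, $\pm b_{j-1}$ or $\pm b_{j-1}b_j$, then $\mathbb E\phi$ lies in $\{\pm\beta_j,\pm\beta_{j-1},\pm\beta_{j-1}\beta_j\}$. Among these, $\phi=b_j$ is the unique best choice, and its imbalance is below $\eta$. Every other $\phi$ has $|\mathbb E\phi|>0.48$.

Information is convex in the channel, and the maximizers of a convex function on a cube form a union of faces. The only maximizing vertices are two opposite ones. Hence $h^0$ and $1-h^0$ are the only maximizers.

For large finite $L$ and $\xi=\xi^0$, continuity shows that these remain the two best vertices of $[0,1]^{\mathcal T}$. By convexity in $h$, they remain the only maximizers. Fix such an $L$, valid for all $j$.

*Step 2: a strict margin.* Define

$$\ell_t(h,\xi)=\sum_kM_j(\xi)_k(t)\,\log\frac{\Pr(Z=k\mid Z'=+)}{\Pr(Z=k\mid Z'=-)} .$$

Since $0<g_\xi<1$, each $\ell_b$ is finite and smooth in $h$ near $(h^0,\xi^0)$, with locally bounded derivatives. With $\theta$ frozen at this point, the zero-temperature loss is affine in $h(b)$ with slope $-\mu(b)\ell_b$. Step 1 therefore forces $b_j\ell_b(h^0,\xi^0)>0$.

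Choose $r<\rho$ small, and put

$$\mathcal B=\{h:\ h(*)=1,\ \|h-h^0\|\le r\}.$$

Then $b_j\ell_b\ge c>0$ for all $h\in\mathcal B$ and all $\xi$ near $\xi^0$.

*Step 3: small positive temperature.* For $\tau$ small and $\xi$ near $\xi^0$, compactness puts every successor within $r$ of $h^0$, up to a swap. It satisfies $h(t)=\operatorname{sig}(\ell_t/\tau)$. If $h(*)<1$, this equation at $*$ reads

$$(1-\tau)\log\frac{h(*)}{1-h(*)}=\log\frac{\Pr(Z'=+)}{\Pr(Z'=-)} .$$

This is impossible for $\tau\le1/2$ and small $r$. Hence $h\in\mathcal B$.

For small $\tau$, the map $h(b)\mapsto\operatorname{sig}(\ell_b(h,\xi)/\tau)$ sends $\mathcal B$ into itself. Its Lipschitz constant is $O(\tau^{-1}e^{-c/\tau})<1$. So the successor is unique, and it is continuous in $\xi$.

*Step 4: the old digit disappears.* Suppose that $h(b)$ depends only on $b_j,\dots,b_q$. The digits are independent, so for $k=(a,\pm)$ the factor $\Pr(b_{j-1}=a)$ cancels from the ratio in $\ell_b$. Thus $\ell_b=\alpha g_\xi(b)+\alpha'$, with coefficients that do not depend on $b$.

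The contraction therefore preserves this closed class of functions, and its fixed point belongs to the class. The signs of $\ell_b$ give $\alpha>0$. Finally, $h=\operatorname{sig}((\alpha g_\xi+\alpha')/\tau)$ has the stated form by Lemma 3.1. ∎

### 3.3 Hyperparameter selection

*Proof of Lemma 2.11.* We choose the positions and temperatures from the last layer to the first.

Once the later temperatures are fixed, call a code at layer $2j-1$ *good* if every sequence of successors from it ends at distance less than $\rho$ from the label code, up to a swap. Goodness is invariant under permutations of states. It is also an open condition, because the spaces of codes are compact and the successor relation is closed.

We construct $\xi_j\in\Xi_j$ such that $M_j(\xi_j)$ is good. For $j=q$, take $\xi_q=Lb_q$, and take $\tau_{2q}$ from Lemma 3.3.

Suppose that $M_{j+1}(\xi_{j+1})$ is good. Take $\tau_{2j}$ and $f=f_{\xi^0}$ from Lemma 3.3 at index $j$. Put $p(a)=f(La)$ and

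$$\xi_j=Lb_j+s\,\frac{\sqrt{p(b_j)(1-p(b_j))}}{f'(Lb_j)}\;\xi_{j+1}.$$

For small $s$, the successor of $M_j(\xi_j)$ has $h(*)=1$ and

$$h(b)=f_{\xi_j}(Lb_j)+s\sqrt{p(b_j)(1-p(b_j))}\;\xi_{j+1}+o(s).$$

By Lemma 3.2, its successors at temperature $\tau_{2j+1}=s^2$ converge to $M_{j+1}(\xi_{j+1})$. By openness they are all good for some small $s>0$. Fix this $s$. Then $M_j(\xi_j)$ is good.

Finally, set $x(*)=2$, $x(b)=b_0+s\xi_1(b)$ and $\tau_1=s^2$, with a new small $s$. By Lemma 3.2, every successor of the feature is good.

For fixed $b_0,\dots,b_{j-1}$, the feature is an increasing affine function of $\xi_j$, and $|\xi_j-Lb_j|\le1$. So the points appear in lexicographic order. ∎

## 4 Discussion

### 4.1 Key findings and implications

A uniqueness criterion for EON should be judged on the couplings that training produces. By that test, condition (4) certifies no informative network with more than one hidden layer. Better convexity criteria, including that of [4], may certify more. At a global optimum, however, none can certify an informative network beyond depth $O(\log(2T\Lambda))$. Past that depth, the dependence on the input is exactly zero.

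Layer weights that decrease geometrically can reconcile depth, optimality and convexity. In that regime, depth can shorten the model exponentially. Among networks with unique inference, both features that EON adds to eSPA are needed for this gain: (S1) removes depth, (S3) removes the soft first layer, and either removal costs exponentially many centroids.

### 4.2 Limitations and future directions

Apart from Theorem 2.6, our statements about trained networks concern global minimizers. We do not show that coordinate descent finds them. Theorem 2.5 assumes convexity, which is stronger than uniqueness, and we do not know whether its dependence on $T$ is necessary. Theorem 2.7 leaves open the window $\delta\le\epsilon\le\delta N/(N-1)$.

Theorem 2.12 counts real parameters, as [1] does, and gives no bound on their precision. Its lower bound does not cover one-layer networks that have both soft outputs and non-unique inference. It would be useful to know whether a similar gain occurs at moderate precision on natural data.
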